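# The Memory Cost of Near-Optimal Throughput in Massive Multi-Player Bandits with Known Load

Claude

*Autonomous unpublished manuscript*

## Abstract

A large Internet of Things (IoT) network is a multi-player bandit in which many rarely active devices share $K$ channels of unknown qualities and cannot tell a collision from a bad channel. We study devices that send no messages, keep no clock, start from arbitrary states and run a common finite automaton on their own acknowledgments. Each device knows the total load $\lambda$, its own activity rate and a common lower bound on the rates, and all rates are small. The expected throughput must stay within $\epsilon$ of the centralized optimum after a recovery time per device that does not grow with the population.

For fixed $K$ and $\lambda$, we determine the number of states this takes, up to a constant factor, at every load. If $\lambda<K-1$, it is $\Theta(\epsilon^{-1/2})$. If $K-1\le\lambda\le K+2$, then $2K$ states suffice for every $\epsilon$. If $\lambda>K+2$ and active devices must transmit, the task is impossible for small $\epsilon$, even with unbounded memory and a clock, as long as the devices share no randomness. Our algorithm never corrects the bias caused by collisions. The optimal loads are an explicit function of the biased success rates, and a gambler's ruin samples from them.

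**Keywords:** Multi-player multi-armed bandits, IoT, collisions, finite memory, self-stabilization

## 1. Introduction

### 1.1. Background and Motivation

Dakdouk et al. (2020) study channel blacklisting by a population of sporadically active devices. Their devices explore uniformly, so that collisions distort all channel means by the same factor, and then vote through a gateway to keep $m$ channels. The aim is a higher rate of successful transmissions on cheap hardware. Their paper leaves open how to choose $m$, how to spread traffic over the retained channels, and how to follow channels that change. It also sets aside the sharpest identification algorithms as too demanding in time and memory.

We address that aim directly. Can devices that see only their own acknowledgments reach the best centralized throughput, and how much memory do they need? Selfish learning is not enough, because its equilibria equalize the success rates of the channels in use and overload the good ones.

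Our starting point is that the collision bias need not be removed. Under a load $\ell_k$, a channel of quality $\theta_k$ shows the success rate $\mu_k=\theta_ke^{-\ell_k}$. The marginal value of more traffic on it is $\mu_k(1-\ell_k)$. Optimal loads therefore satisfy
$$\ell_k=(1-\nu/\mu_k)_+$$
for a common number $\nu$, and the qualities do not appear in this formula. For $\nu>0$, the right-hand side is the probability that a gambler who starts with one token, and wins or loses one at odds $\mu_k:\nu$, is never ruined.

We turn this observation into a finite automaton and prove that a finite population running it approaches the optimum from any initial state. Matching lower bounds give two sharp thresholds in the load. Below $K-1$, channels may have to be blacklisted, and the kink in $(\cdot)_+$ costs $\Theta(\epsilon^{-1/2})$ states. Above $K+2$, the optimal allocation is discontinuous in $\theta$, and large populations cannot follow it in bounded time.

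### 1.2. Related Work

Bonnefoi et al. (2017) introduced the model with sporadic players, computed the oracle allocation for equal rates, and evaluated selfish bandit algorithms by simulation. Dakdouk (2022) gives an explore-then-commit algorithm that uses messages. Richard et al. (2024) obtain constant or logarithmic regret for equal rates, with observed collisions and communication.

The most recent work we know of is by Arroues-Paykin et al. (2026). For unequal rates, they show that the exact allocation problem is NP-hard, analyze greedy approximations, and bound the inefficiency of selfish equilibria. They leave decentralized learning open. None of these works proves near-optimal throughput without communication.

With at most $K$ always-active players, deliberate collisions can replace messages (Boursier and Perchet, 2019; Huang et al., 2022), but these protocols follow a shared schedule. Tekin and Liu (2011) learn a social optimum when users observe how many others share their channel. Marden et al. (2014) make efficient profiles stochastically stable in general games with noiseless payoffs.

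Our memory model is that of Cover and Hellman (1970), who treat a single player. Zhang et al. (2026) study finite-state players for a different task, the choice of distinct identifiers. Recovery from arbitrary states is self-stabilization in the sense of Dijkstra (1974).

Several of our tools are known:

- The samplers are Bernoulli factories (Keane and O'Brien, 1994), related to the race of Dughmi et al. (2017) and the random walk of Huber (2016).
- The blacklisting loop is a noisy form of the simplex projection of Michelot (1986).
- Rare revisions analyzed through a potential are standard in population games (Hofbauer and Sandholm, 2007).
- Leighton and Rivest (1986) used the Markov chain tree theorem for memory lower bounds.

Section 2 states the problem, Section 3 describes the algorithm, and Section 4 gives the results. Section 5 works out an example and Section 6 concludes. The proofs are in Appendix A.

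## 2. Finite-Memory Channel Selection in Multi-Player Multi-Armed Bandits

There are $N$ players and $K\ge2$ arms. In each slot $t=0,1,\dots$, player $n$ is active with probability $p_n$, and arm $k$ draws $X_k(t)\sim\mathrm{Bernoulli}(\theta_k)$. All these draws are independent. An active player must play one arm. On arm $k$ she receives $X_k(t)$ if she is alone there, and $0$ otherwise.

The *throughput* of a slot is the sum of the rewards. The *load* is $\lambda=\sum_np_n$, and $p_{\max}=\max_np_n$. A *policy* gives each player $n$ a distribution $\pi_n$ over the arms. We write $\mathrm{OPT}$ for the largest expected throughput of a policy chosen with knowledge of $\theta$ and of all the rates.

**Assumption 1 (Stationary environment).** The vector $\theta\in[0,1]^K$ is fixed and unknown.

**Assumption 2 (No sensing, no messages).** A player observes only her own activations and rewards.

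**Assumption 3 (Known load).** Each player knows $K$, $\lambda$, her own rate, and a common number $p$ with $0<p\le\min_np_n$.

In Dakdouk et al. (2020), the gateway broadcasts a known multiple of $\prod_n(1-p_n/K)\approx e^{-\lambda/K}$, which is essentially the load. Proposition 1 shows that this knowledge is needed in our setting.

**Definition 1 (Rule).** A rule consists of a finite set of states, an arm $a(s)$ for each state $s$, and two stochastic matrices $P_0,P_1$. An active player in state $s$ plays $a(s)$, receives $Y\in\{0,1\}$, and moves to a state drawn from $P_Y(s,\cdot)$. An inactive player keeps her state. A rule may be designed for $K$, $\lambda$ and $\epsilon$. Its matrices may depend on the player and the population only through the ratio $p/p_n$.

In particular, a player has no identity and no slot counter. As in Cover and Hellman (1970), random transitions are free and only states are counted.

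**Definition 2 ($\epsilon$-optimal rule).** A rule is $\epsilon$-optimal at load $\lambda$, with recovery time $T$, if there is $p_0>0$ with the following property. For every $\theta$, every population of load $\lambda$ with $p\le p_n\le p_0$, and all initial states, the expected throughput of every slot $t\ge T/p$ is at least $\mathrm{OPT}-\epsilon$.

Thus $T$ counts the packets of a player of rate $p$, and does not depend on $N$.

## 3. Channel Selection by Gambler's Ruin

### 3.1. Target Loads

Let $g(x)=xe^{-x}$ and $\Lambda=\{\ell\in\mathbb R_+^K:\sum_k\ell_k=\lambda\}$. Set
$$W(\ell)=\sum_k\theta_kg(\ell_k),\qquad W^*=\max_\Lambda W .$$
A sum of independent Bernoulli$(q_i)$ variables is within total variation distance $\sum_i q_i^2$ of the Poisson law with the same mean (Le Cam, 1960). Hence a policy with loads $\ell_k=\sum_np_n\pi_n^k$ and expected throughput $R$ satisfies
$$|R-W(\ell)|\le\lambda p_{\max},\qquad\text{and so}\qquad|\mathrm{OPT}-W^*|\le\lambda p_{\max}.\tag{1}$$

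Write $\mu_k(\ell)=\theta_ke^{-\ell_k}$. For $\mu\in[0,1]^K$, define the concave function
$$Q_\mu(y)=\sum_k\mu_k\,(y_k-y_k^2/2),\qquad Q_\mu^*=\max_\Lambda Q_\mu .$$
It involves only observable means, and it satisfies
$$\nabla Q_{\mu(\ell)}(\ell)=\nabla W(\ell).\tag{2}$$
For positive $\mu$, the optimality conditions give its maximizer on $\Lambda$ as
$$y_k(\mu)=(1-\nu/\mu_k)_+,\tag{3}$$
where $\nu$ makes the coordinates sum to $\lambda$. If $\lambda\ge K-1$, this becomes
$$y_k(\mu)=1+(\lambda-K)w_k,\qquad w_k=\frac{1/\mu_k}{\sum_j1/\mu_j}.\tag{4}$$
Put $\chi=1$ if $\lambda\le K$, and $\chi=3$ if $K<\lambda\le K+2$. In both cases $y(\mu)\le\chi$ coordinatewise.

### 3.2. Sampler Subroutine

A *sampler* is a finite automaton with an entry distribution, some *running* states that play arms, and one *terminal* state for each arm.

**Definition 3 ($(\zeta,L)$-sampler).** Suppose that plays of arm $k$ return independent Bernoulli$(\mu_k)$ rewards, and let $\pi(\mu)$ be the law of the terminal arm. A $(\zeta,L)$-sampler is one that, for every $\mu\in[0,1]^K$, makes at most $L$ plays in expectation and satisfies
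$$\lambda\pi(\mu)\le\chi,\qquad Q_\mu(\lambda\pi(\mu))\ge Q^*_\mu-\zeta .$$

Our samplers are built from a **race** with parameter $\gamma\in(0,1)$. A race has a list of entries, each with an arm and a positive weight. Draw an entry with probability proportional to its weight, and play its arm. After each play, stop with probability $\gamma$ and declare the current entry the winner. Otherwise keep the entry after a failure, and draw afresh after a success.

Let $\tilde\mu_k=\gamma+(1-\gamma)\mu_k$. A visit to an entry on arm $k$ ends the race with a probability $f$ that solves $f=\gamma+(1-\gamma)(1-\mu_k)f$, so $f=\gamma/\tilde\mu_k$. Therefore **an entry wins with probability proportional to its weight divided by $\tilde\mu_k$**. A race takes $1/\gamma$ plays on average.

**Loads $K-1\le\lambda\le K+2$.** The sampler uses at most one race, among all the arms with equal weights.

- If $\lambda\le K$, output a uniform arm with probability $K(\lambda-K+1)/\lambda$. Otherwise run the race and output a uniform arm other than the winner.
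- If $\lambda>K$, output a uniform arm with probability $K/\lambda$. Otherwise run the race and output the winner.

**Loads $\lambda<K-1$.** Fix an integer $S\ge2$. For a set $A$ of arms with $|A|>\lambda$ and an arm $k\in A$, the procedure $\mathrm{Ruin}(A,k,i)$ starts a counter at $i$. It repeats a race with one entry of weight $1$ for each arm of $A$, and an extra entry of weight $|A|-\lambda$ on arm $k$. The counter goes down by one when the extra entry wins, and up by one otherwise. The procedure returns *false* at $0$ and *true* at $2S$.

> **Algorithm 1: Sampler for $\lambda<K-1$**
>
> 1. Set $A:=\{1,\dots,K\}$.
> 2. **Blacklisting.** While $|A|>\lambda+1$, run $\mathrm{Ruin}(A,k,S)$ for the arms $k\in A$ in increasing order, until one returns false. If one does, remove that arm from $A$ and repeat. If none does, leave the loop.
> 3. **Selection.** Draw $k$ uniformly from $A$ and run $\mathrm{Ruin}(A,k,1)$. If it returns true, output $k$. Otherwise repeat this step.

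### 3.3. The Rule

The states of the rule are those of the sampler. It has two more parameters, $\eta$ and $\kappa$, whose values are given in Appendix A.1.

> **Algorithm 2: Rule of player $n$, executed when she is active**
>
> 1. Play the arm of the current state and observe the reward.
> 2. With probability $\eta p/p_n$, **restart**: draw a state from the entry distribution.
> 3. Otherwise, if the state is running, **give up** with probability $\kappa$ by moving to the terminal state of the current arm. With probability $1-\kappa$, follow the sampler's transition.
> 4. In the remaining case, stay in the terminal state.

Three features matter for the analysis:

- Every player restarts with the same probability $\eta p$ per slot, whatever her rate.
- Giving up limits the time spent running, whatever the other players do.
- Restarts are rare, so the loads are nearly constant during one run.

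## 4. Analysis of the Algorithm

Let $\lambda_1=\min(1,\lambda)$. Put $\Gamma=2$ if $\lambda\le K$, and $\Gamma=900K/\epsilon$ if $\lambda>K$.

**Theorem 1 (Near-optimal throughput).** *Let $0<\lambda\le K+2$ and $0<\epsilon\le\lambda_1$. Algorithm 2 is $\epsilon$-optimal, with a recovery time polynomial in $K$ and $1/\epsilon$, for all populations with $\lambda p_{\max}\le\epsilon/(120\Gamma)$. Its number of states is*
$$O\!\left(\frac{2^KK^{7/2}}{\sqrt{\lambda_1\epsilon}}\right)\ \text{ if }\lambda<K-1,\qquad 2K\ \text{ if }K-1\le\lambda\le K+2 .$$

The first bound amounts to $K+\frac12\log_2(1/\epsilon)+O(\log(K/\lambda_1))$ bits. The second is one bit more than a channel index.

Because the initial states are arbitrary, Theorem 1 also covers abrupt changes. Suppose that $\theta$ changes, memories are corrupted, or players are replaced, while the load and the bounds on the rates are preserved. The guarantee then holds again $T/p$ slots later, and no player has to detect the change.

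**Theorem 2 (Memory lower bound).** *Let $0<\lambda<K-1$. There is $c=c(K,\lambda)>0$ such that, for all small enough $\epsilon$, every $\epsilon$-optimal rule has at least $c/\sqrt\epsilon$ states.*

Theorem 2 does not assume that the population converges. It also covers rules whose loads oscillate.

**Theorem 3 (Overload).** *Let $\lambda>K+2$. There are $c>0$ and $N_0$, depending only on $K$ and $\lambda$, such that the following holds. Let $N\ge N_0$ players of rate $p=\lambda/N$ run any algorithms that satisfy Assumption 2 and use independent private randomness. They may have identities, a slot counter and unbounded memory. For every slot $t\le c\ln(N)/p$, there is a $\theta$ for which the expected throughput of slot $t$ is at most $\mathrm{OPT}-c$.*

Theorem 3 relies on the convention that an active player must play. If packets may be dropped, loads above $K$ are easy: transmit with probability $K/\lambda$ on a uniform arm.

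**Corollary 1.** *Fix $K\ge2$ and $\lambda>0$. As $\epsilon\to0$, the least number of states of an $\epsilon$-optimal rule is as follows.*

| Load | Least number of states |
|---|---|
| $\lambda<K-1$ | $\Theta(\epsilon^{-1/2})$ |
| $K-1\le\lambda\le K+2$ | between $K$ and $2K$ |
| $\lambda>K+2$ | no such rule exists |

The lower bound $K$ holds because an arm attached to no state might be the only arm with a nonzero mean. The other entries restate Theorems 1–3.

**Proposition 1 (The load must be known).** *For $0<\lambda<\lambda'\le K+2$, there is $\epsilon>0$ such that no rule is $\epsilon$-optimal at both loads.*

## 5. An Example

The following values are computed from $W$, not simulated. Take $K=2$, $\lambda=1$ and $\theta=(1,0.2)$.

Keeping only the best arm gives a throughput of $0.368$, and hopping uniformly over both gives $0.364$. The selfish equilibrium also gives $0.368$, since the crowded first arm still beats the empty second one. The optimal loads are close to $(3/4,1/4)$ and give $0.393$.

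At those loads, the players observe $\mu\approx(0.472,0.156)$. Here the rule has four states: run a race and settle on the arm that did not win. For small $\gamma$, this selects the first arm with probability close to $\mu_1/(\mu_1+\mu_2)\approx0.75$, which reproduces the optimum.

## 6. Conclusions and Perspectives

When the load is known and at most $K+2$, rarely active devices can approach the centralized throughput without messages, sensing or a clock. The memory needed grows with the accuracy exactly at the loads where a channel may have to be blacklisted.

Several questions remain. Our recovery time is a polynomial of high degree, which we have not tried to optimize. For $\lambda<K-1$, the bounds match in $\epsilon$ but not in $K$. Theorem 2 concerns a guarantee in every slot, and a guarantee on time averages might need fewer states. Above $K+2$, we give no rule that matches the $\ln N$ lower bound.

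## Appendix A. Proofs

Let $k_n(t)$ be the arm that player $n$ plays in slot $t$ if she is active, and let $\ell_k(t)=\sum_np_n\mathbf 1\{k_n(t)=k\}$. By (1), the expected throughput of slot $t$ is within $\lambda p_{\max}$ of $\mathbb E\,W(\ell(t))$.

Given the current arms, a play of arm $k$ by player $n$ succeeds with probability
$$\mu^n_k=\theta_k\prod_{n'\ne n:\ k_{n'}=k}(1-p_{n'}).$$
If $p_{\max}\le1/2$, then
$$\|\mu^n-\mu(\ell)\|_\infty\le p_{\max}.\tag{5}$$
Indeed, the product is at most $e^{-(\ell_k-p_n)_+}\le e^{-\ell_k}+p_{\max}$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, it is at least $e^{-\ell_k(1+p_{\max})}\ge e^{-\ell_k}-p_{\max}$.

### A.1. Proof of Theorem 1

Throughout, $\lambda\le K+2\le2K$. By (3) and compactness, every $Q_\mu$ with $\mu\in[0,1]^K$ has a maximizer with coordinates at most $\chi$. Also $|x-x^2/2|\le x$ on $[0,3]$. So every $y\in\Lambda$ with $y\le\chi$ satisfies
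$$Q^*_\mu-Q_\mu(y)\le Q^*_{\mu'}-Q_{\mu'}(y)+2\lambda\|\mu-\mu'\|_\infty.\tag{6}$$

**Lemma 1 (Samplers).** *For $K-1\le\lambda\le K+2$, the sampler of Section 3.2 is a $(2\lambda\gamma,1/\gamma)$-sampler with $2K$ states. For $\lambda<K-1$, Algorithm 1 has at most $7\cdot2^KK^2S$ states and is a $(\zeta,L)$-sampler with*
$$\zeta=\frac{17K^3}{\lambda_1S^2}+2\lambda\gamma,\qquad L=\frac{4S^2}{\gamma}\Big(K^2+\frac K\lambda\Big).$$

**Proof.** We have $\|\tilde\mu-\mu\|_\infty\le\gamma$. By (6), it suffices to bound the loss for $Q=Q_{\tilde\mu}$ and add $2\lambda\gamma$.

In the first range, arm $k$ wins the race with probability $w_k(\tilde\mu)$. Substitution shows that $\lambda\pi$ is exactly the vector (4) for $\tilde\mu$. There are $K$ running states and $K$ terminal states.

Now let $\lambda<K-1$. The set $A$ always satisfies $|A|>\lambda$. For $k\in A$, define
$$\nu_A=\frac{|A|-\lambda}{\sum_{j\in A}1/\tilde\mu_j},\qquad\rho_k=\frac{\nu_A}{\tilde\mu_k},\qquad z_k=1-\rho_k .$$
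Then $\sum_{k\in A}z_k=\lambda$. In $\mathrm{Ruin}(A,k,\cdot)$, the odds of a step down against a step up are $\rho_k$. The gambler's ruin formula gives
$$\mathbb P(\text{true from }S)=\frac1{1+\rho_k^S},\qquad\mathbb P(\text{true from }1)=h_k:=\frac{1}{\sum_{j=0}^{2S-1}\rho_k^j}.$$
Blacklisting makes at most $K^2$ calls to Ruin, which we call tests.

*Loss from removals.* Let $Q^*_A$ be the maximum of $Q$ over the vectors of $\Lambda$ supported on $A$. Its maximizer has coordinates $(1-\nu/\tilde\mu_j)_+$ on $A$. Here $\nu\ge\nu_A$, because $\sum_{j\in A}(1-\nu/\tilde\mu_j)\le\lambda$. So its $k$-th coordinate $x$ is at most $(z_k)_+$ and is less than $1$.

If $x=0$, removing $k$ costs nothing. If $0<x<\lambda$, move this mass to another arm $j$ of the support. The two partial derivatives are equal, so the cost is $(\tilde\mu_k+\tilde\mu_j)x^2/2\le x^2$. If $x=\lambda<1$, then $Q^*_A\le\lambda$ and $Q^*_{A\setminus\{k\}}\ge0$, so the cost is at most $x^2/\lambda$. In all cases,
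$$Q^*_A-Q^*_{A\setminus\{k\}}\le(z_k)_+^2/\lambda_1 .$$
When $z_k>0$, the test removes $k$ with probability at most $\rho_k^S\le e^{-Sz_k}$. Since $z^2e^{-Sz}\le S^{-2}$ for $z\ge0$, the final set satisfies
$$\mathbb E[Q^*-Q^*_A]\le K^2/(\lambda_1S^2).$$

*Arms wrongly kept.* For $\rho>1$ we have $\rho^S\ge\binom S2(\rho-1)^2\ge S^2(\rho-1)^2/4$. Hence each test satisfies
$$\mathbb E\big[(\rho_k-1)_+^2\,\mathbf 1\{\text{true}\}\mid\text{past}\big]\le4/S^2 .$$
Let $U=\sum_{k\in A}(\rho_k-1)_+^2$ for the final set. If the loop ends with $|A|\le\lambda+1$, then $\rho_k\le|A|-\lambda\le1$ for all $k\in A$, and $U=0$. Otherwise every arm of $A$ has just passed a test with this same set. Summing over all tests gives $\mathbb EU\le4K^2/S^2$.

*Selection.* Fix the final set. We have $h_k-z_k=\rho_k^{2S}h_k\ge0$. This is at most $1/(2S)$ when $\rho_k\le1$. When $\rho_k>1$, we have $h_k\le1/(2S)$. Thus
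$$0\le h_k-z_k\le\frac1{2S}+(\rho_k-1)_+ .$$
Let $H=\sum_{k\in A}h_k\ge\lambda$. The output law, multiplied by $\lambda$, is $y=\lambda h/H\le1$. Also $\|y-z\|_1\le\|y-h\|_1+\|h-z\|_1=2(H-\lambda)$.

The gradient of $Q$ at $z$ is constant on $A$. So $Q(z)\ge Q_A^*$, and
$$Q^*_A-Q(y)\le\frac12\sum_{k\in A}\tilde\mu_k(y_k-z_k)^2\le2(H-\lambda)^2\le\frac{K^2}{S^2}+4KU .$$
Average over $A$ and use the concavity of $Q$. The total loss is at most $(2K^2+16K^3)/(\lambda_1S^2)\le17K^3/(\lambda_1S^2)$.

*Time and states.* A call to Ruin makes at most $4S^2$ races on average. To see this, reflect the counter if needed so that its drift is nonnegative. Its square then gains at least $1$ per step in expectation, and never exceeds $4S^2$. Selection makes $|A|/H\le K/\lambda$ calls on average, which gives $L$.

A running state records $A$, the arm $k$, the stage, the counter and the current entry. Hence there are at most $2^K\cdot K\cdot2\cdot2S\cdot(K+1)+K\le7\cdot2^KK^2S$ states. ∎

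We next construct a potential. With $\mu=\mu(\ell)$, set
$$D(\ell)=Q^*_\mu-Q_\mu(\ell),\qquad V(\ell)=\sum_k(\ell_k-\chi)_+^2,\qquad\Phi=W^*-W+V .$$

**Lemma 2 (Potential).** *For all $\theta\in[0,1]^K$ and $\ell\in\Lambda$, we have $\Phi\le\epsilon/4+\Gamma(D+V)$. Consequently, if $y\in\Lambda$, $y\le\chi$ and $Q_\mu(y)\ge Q^*_\mu-\zeta'$, then*
$$\langle\nabla\Phi(\ell),y-\ell\rangle\le\zeta'-\frac{\Phi(\ell)-\epsilon/4}{\Gamma}.\tag{7}$$

**Proof.** By continuity, we may assume that $\theta$ is positive.

*Case $\lambda\le K$.* Some maximizer $\ell^*$ of $W$ has all coordinates at most $1$, since moving load from above $1$ to below $1$ increases both values of $g$. Fix $k$ and write $x=\ell_k$, $z=\ell^*_k$ and $d=x-z$. We claim that
$$\theta_k\big(g(z)-g(x)\big)\le\mu_k\big((x-1)d-d^2/4\big)+(x-1)_+^2.\tag{8}$$
If $x>2$, the left side is at most $1\le(x-1)^2$. The first term on the right is nonnegative, because $0\le d\le4(x-1)$.

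If $x\le2$, the left side equals
$$\mu_k\big((x-1)d-d^2+zd^2\psi(d)\big),\qquad\psi(d)=\int_0^1(1-s)e^{sd}\,ds .$$
For $d\le1$, we have $z\psi(d)\le\psi(1)=e-2<3/4$. For $1\le d\le2$, we have $z\psi(d)\le(2-d)e^{d-1}\psi(1)\le\psi(1)$. This proves (8).

The first terms on the right of (8) sum to $2\big(Q_\mu(\frac{\ell+\ell^*}2)-Q_\mu(\ell)\big)\le2D$. Hence $\Phi\le2D+2V$.

*Case $K<\lambda\le K+2$.* Let $y=y(\mu)$, given by (4), and set $\theta'_k=\mu_ke^{y_k}$. Let $W'$ be the function $W$ for the vector $\theta'$. We first show that $y$ maximizes $W'$.

Any maximizer $y'$ has a coordinate above $1$, so its Lagrange multiplier is negative. Therefore all its coordinates exceed $1$, and $\theta'_kg'(y'_k)$ does not depend on $k$. The vector $y$ has the same two properties.

Put $v=y-1$ and $v'=y'-1$. These positive vectors both have sum $E=\lambda-K\le2$, and $\ln(v_k/v_k')-(v_k-v_k')$ does not depend on $k$. Multiply by $v_k-v'_k$ and sum. If $v\ne v'$, we obtain
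$$\|v-v'\|_2^2=\sum_k(v_k-v'_k)\ln\frac{v_k}{v'_k}>\sum_k\frac{2(v_k-v_k')^2}{v_k+v_k'}\ge\frac{\|v-v'\|_1^2}{E}\ge\frac2E\|v-v'\|_2^2 .$$
The three inequalities use, in order, that the logarithmic mean is below the arithmetic mean, Cauchy–Schwarz, and $\sum_k(v_k-v'_k)=0$. This contradicts $E\le2$, so $y'=y$.

Now $W'(y)=\sum_k\mu_ky_k$, $W(\ell)=\sum_k\mu_k\ell_k$ and $g\le1/e$. Hence
$$W^*-W(\ell)\le\sum_k\mu_k(y_k-\ell_k)+\frac1e\sum_k(\theta_k-\theta'_k)_+ .$$
If $\ell_k\ge4$, then $(\theta_k-\theta_k')_+\le1\le(\ell_k-3)^2$. Otherwise $(\theta_k-\theta'_k)_+\le e^4\mu_k|\ell_k-y_k|$. Since $D=\frac12\sum_k\mu_k(y_k-\ell_k)^2$, Cauchy–Schwarz gives
$$W^*-W(\ell)\le(1+e^3)\sqrt{2KD}+V\le30\sqrt{KD}+V\le\frac\epsilon4+\frac{900K}\epsilon D+V .$$
This proves the first claim in both cases.

For (7), identity (2) and concavity give $\langle\nabla W(\ell),y-\ell\rangle\ge Q_\mu(y)-Q_\mu(\ell)\ge D-\zeta'$. Since $y\le\chi$, we also have $\langle\nabla V(\ell),y-\ell\rangle\le-2V$. Combine these with the first claim. ∎

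**Parameters.** Take
$$\gamma=\frac\epsilon{48\lambda\Gamma},\qquad S=\Big\lceil\sqrt{816K^3/(\lambda_1\epsilon)}\Big\rceil .$$
Lemma 1 then gives the state counts of Theorem 1. It also gives $\zeta\le\epsilon/(12\Gamma)$, and $L$ is polynomial in $K$ and $1/\epsilon$ because $\lambda\ge\epsilon$. Set
$$\delta=\frac{\epsilon}{6000\,\Gamma K^3},\qquad M=\lceil L/\delta\rceil,\qquad\kappa=\frac\delta M,\qquad\eta=\frac{\delta^3}{M^2}.$$
For the analysis only, let $r=\eta p$, $B=\lceil M/(\delta^2p)\rceil$ and $\alpha=1-(1-r)^B$. Then
$$\frac\delta{2M}\le\frac{rB}2\le\alpha\le rB\le\frac{2\delta}M .$$
The hypothesis on $p_{\max}$ implies $p_{\max}\le1/2$, so (5) applies.

Let $b(t)$ be the total rate of the players who are running at the start of slot $t$. The probability $u_n(t)$ that player $n$ is running satisfies $u_n(t+1)\le(1-\kappa p)u_n(t)+r$. Thus $u_n(t)\le e^{-\kappa pt}+\delta^2/M$. For $t\ge t_0:=\lceil\ln(M/\delta^2)/(\kappa p)\rceil$, this gives
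$$\mathbb E\,b(t)\le2\lambda\delta^2/M\le8K\alpha\delta.\tag{9}$$

**Lemma 3 (One block).** *Let $t\ge t_0$, $\ell=\ell(t)$, $\ell'=\ell(t+B)$ and $\mu=\mu(\ell)$. Then*
$$\mathbb E[\ell'-\ell\mid\text{states at }t]=\alpha(\bar y-\ell)+\xi,$$
*where $\bar y\in\Lambda$, $\bar y\le\chi$ and $Q_\mu(\bar y)\ge Q^*_\mu-\zeta-2\lambda p_{\max}$. Moreover,*
$$\mathbb E\|\xi\|_1\le68K^2\alpha\delta,\qquad\mathbb E\|\ell'-\ell\|_2^2\le96K^2\alpha\delta+4\alpha\lambda p_{\max}.$$

**Proof.** Condition on the states at time $t$, and write $b=b(t)$. Let $\mu^n$ be computed from the arms at time $t$, and put $\bar y=\sum_np_n\pi(\mu^n)$. This is a convex combination of the vectors $\lambda\pi(\mu^n)$. Its stated properties follow from Definition 3, (5), (6) and concavity.

Consider a player $n$ who is in a terminal state at time $t$. Let $\tau\ge t$ be the slot of her first restart. With probability $1-\alpha$, we have $\tau\ge t+B$ and her arm does not change during the block.

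Condition now on $\tau<t+B$, and define an *ideal run*. It starts from the state drawn at $\tau$, advances at her later activations, and uses the same coins for the sampler's transitions. It ignores restarts and give-ups. Its reward on arm $k$ in slot $s$ is $1$ exactly when $X_k(s)=1$ and no other player who was on arm $k$ at time $t$ is active in slot $s$. These rewards are independent with means $\mu^n$, so the ideal output has law $\pi(\mu^n)$.

Consider her first $M$ activations after $\tau$. Her arm at time $t+B$ equals the ideal output unless one of five events occurs. The probabilities below are conditional on $\tau<t+B$.

1. The ideal run needs more than $M$ plays. This has probability at most $L/M\le\delta$.
2. The $M$-th activation falls after the block. Its delay $G$ is independent of $\tau$ and has mean at most $M/p$. So the probability is at most $\alpha^{-1}\sum_{j\ge1}r\,\mathbb P(G\ge j)\le2M/(pB)\le\delta$.
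3. She restarts again in the block. This has probability at most $rB\le2\delta$.
4. Her give-up coin comes up at one of these activations. This has probability at most $\kappa M=\delta$.
5. At one of these activations within the block, another player is active who was running at time $t$ or has restarted since. The activations and restarts of the others are independent of hers. So the probability is at most $M(b+\lambda rB)\le Mb+2\lambda\delta$.

Indeed, outside event 5, every other active player is still on her arm of time $t$, so the real and ideal rewards agree.

The five bounds sum to at most $7K\delta+Mb$. Hence the law of $k_n(t+B)$ is within $2\alpha(7K\delta+Mb)$ in $\|\cdot\|_1$ of $(1-\alpha)e_{k_n(t)}+\alpha\pi(\mu^n)$, where $e_k$ is the $k$-th unit vector. For a player who is running at time $t$, this distance is at most $2$. Summing with weights $p_n$ and using $\alpha M\le1$,
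$$\|\xi\|_1\le2b+2\alpha\lambda(7K\delta+Mb)\le5Kb+28K^2\alpha\delta .$$
Together with (9), this gives the bound on $\mathbb E\|\xi\|_1$.

Finally, let $Z$ be the total rate of the players who restart in the block. Then $\|\ell'-\ell\|_2^2\le2(b+Z)^2\le4\lambda b+4Z^2$, and $\mathbb EZ^2\le\alpha^2\lambda^2+\alpha\lambda p_{\max}$. The last bound follows from (9) and $\alpha\le2\delta$. ∎

**End of the proof.** On $\Lambda$, we have $0\le\Phi\le\lambda+\lambda^2\le6K^2$ and $\|\nabla\Phi\|_\infty\le1+2\lambda\le5K$. Since $|g''|\le2$, the gradient of $\Phi$ is $4$-Lipschitz, so
$$\Phi(\ell')\le\Phi(\ell)+\langle\nabla\Phi(\ell),\ell'-\ell\rangle+2\|\ell'-\ell\|_2^2 .$$
Write $\Phi_t=\mathbb E\,\Phi(\ell(t))$. For $t\ge t_0$, Lemmas 2 and 3 give
$$\Phi_{t+B}\le\Phi_t-\frac\alpha\Gamma\Big(\Phi_t-\frac\epsilon4\Big)+\alpha\big(\zeta+10\lambda p_{\max}+436K^3\delta\big).$$
Each of the three terms in the last parenthesis is at most $\epsilon/(12\Gamma)$. Therefore
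$$\Phi_{t+B}-\epsilon/2\le(1-\alpha/\Gamma)(\Phi_t-\epsilon/2).$$
Let $j=\lceil(\Gamma/\alpha)\ln(24K^2/\epsilon)\rceil$. Every $t\ge t_0+jB$ satisfies $\Phi_t\le3\epsilon/4$. By (1), the expected throughput of slot $t$ is then at least $\mathrm{OPT}-3\epsilon/4-2\lambda p_{\max}\ge\mathrm{OPT}-\epsilon$.

Since $B/\alpha\le2/r$, we have $p(t_0+jB)=O\big(\Gamma M^2\delta^{-3}\ln(M/\delta)\big)$. This bound does not depend on the population and is polynomial in $K$ and $1/\epsilon$. ∎

### A.2. Proof of Theorem 2

We use equal rates $p_n=p=\lambda/N$, so the rule is one fixed automaton. For $\mu\in[0,1]^K$, define the stochastic matrix
$$\mathsf P_\mu(s,\cdot)=\mu_{a(s)}P_1(s,\cdot)+(1-\mu_{a(s)})P_0(s,\cdot).$$
For a distribution $x$ on the states, let $\ell_k(x)=\lambda\sum_{s:a(s)=k}x_s$. Consider the equation
$$\dot x=x\big(\mathsf P_{\mu(\ell(x))}-I\big).\tag{10}$$

**Lemma 4 (Large populations).** *If the rule is $\epsilon$-optimal with recovery time $T$, then for every $\theta$ and every initial distribution, the solution of (10) satisfies $W(\ell(x(u)))\ge W^*-\epsilon$ for all $u\ge T$.*

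**Proof.** We follow the argument of Kurtz (1970). Let $x^N(t)$ be the empirical distribution of the states, with initial states chosen so that $x^N(0)\to x(0)$.

By (5), the conditional mean of one increment is $p$ times the vector field of (10), plus $O(p^2)$. The increment has norm at most $2/N$ times the number of active players, so its second moment is $O(p^2)$. By Doob's inequality, the martingale part is uniformly $O(\sqrt p)$ in $L^2$ over $\lceil u/p\rceil$ slots.

The vector field is Lipschitz, so Gronwall's lemma gives $x^N(\lceil u/p\rceil)\to x(u)$ in probability. Apply Definition 2 and (1), and let $N\to\infty$. ∎

*Two close instances.* Constants below depend only on $K$ and $\lambda$. Let $x_0=\lambda/(K-1)<1$, and set
$$\ell^0=(0,x_0,\dots,x_0),\qquad\theta^0=\tfrac12\,(g'(x_0),1,\dots,1).$$
Write $W^0$ for the corresponding function $W$. All its partial derivatives at $\ell^0$ are equal. At any point of $[0,1)$, we have $g''<0$, and the tangent lies strictly above $g$ everywhere else on $[0,\infty)$. By compactness, there is $c_0\in(0,1]$ such that on $\Lambda$,
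$$c_0\|\ell-\ell^0\|_2^2\le W^0(\ell^0)-W^0(\ell)\le\|\ell-\ell^0\|_2^2 .$$
So every $\ell$ within $\epsilon$ of the optimum for $\theta^0$ satisfies
$$\ell_1\le\|\ell-\ell^0\|_2\le\sqrt{\epsilon/c_0}.\tag{11}$$

Let $\Delta=128\sqrt{\epsilon/c_0}$ and $\theta^+=\theta^0+\Delta e_1$. Its function is $W^0(\ell)+\Delta g(\ell_1)$. For small $\epsilon$, moving a load $\Delta/8$ from arm $2$ to arm $1$ shows that its maximum is at least $W^0(\ell^0)+\Delta^2/16-\Delta^2/32$. Since $\epsilon\le\Delta^2/64$, every $\ell$ within $\epsilon$ of the optimum for $\theta^+$ satisfies
$$\Delta\ell_1\ge c_0\|\ell-\ell^0\|_2^2+\Delta^2/64 .$$
It follows that
$$\ell_1\ge2\sqrt{\epsilon/c_0},\qquad\|\ell-\ell^0\|_2\le\Delta/c_0.\tag{12}$$

Let $\mu^0_k=\theta^0_ke^{-\ell^0_k}\in(0,1/2]$. By Lemma 4, (11) and (12), in both instances the vector $\mu(\ell(x(u)))$ stays within $O(\sqrt\epsilon)$ of $\mu^0$ for $u\ge T$. Hence, for small $\epsilon$ and some $\omega=O(\sqrt\epsilon)$ that does not depend on the rule,
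$$e^{-\omega}\mathsf P_{\mu^0}\le\mathsf P_{\mu(\ell(x(u)))}\le e^{\omega}\mathsf P_{\mu^0}\quad\text{entrywise, for }u\ge T.\tag{13}$$

*Sensitivity of the automaton.* All matrices $\mathsf P_\mu$ with $\mu\in(0,1)^K$ have the same support. Choose a closed communicating class $\mathcal C$ for this support, and start (10) in $\mathcal C$ in both instances. The solutions remain supported on $\mathcal C$.

Fix one instance. Along a sequence $U\to\infty$, the averages over $[T,T+U]$ of $x_s$ and of $x_s\mathsf P_{\mu(\ell(x))}(s,s')$ converge, to $\bar x_s$ and $F(s,s')$ say. Averaging (10) gives $\sum_sF(s,s')=\bar x_{s'}$.

Define $\bar{\mathsf P}(s,s')=F(s,s')/\bar x_s$ if $\bar x_s>0$, and $\bar{\mathsf P}(s,s')=\mathsf P_{\mu^0}(s,s')$ otherwise. This stochastic matrix obeys the bounds in (13), so it is irreducible on $\mathcal C$. Its stationary law is $\bar x$.

We now use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that the stationary mass of $s$ in an irreducible chain is proportional to the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on the edges. Each tree has $|\mathcal C|-1$ edges. Therefore each $\bar x_s$ is within a factor $e^{2|\mathcal C|\omega}$ of the stationary mass of $s$ under $\mathsf P_{\mu^0}$.

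The average loads of arm $1$ in the two instances thus differ by a factor of at most $e^{4|\mathcal C|\omega}$. By (11) and (12), they differ by a factor of at least $2$. Hence $|\mathcal C|\ge\ln2/(4\omega)=\Omega(\epsilon^{-1/2})$. ∎

### A.3. Proof of Theorem 3

*The optimum jumps.* For a small $\beta\in(0,1]$ and $s\in[0,1]$, let
$$\theta^s=(\beta s,\ \beta(1-s),\ 1,\dots,1).$$
Write $W_s$ for its function, $W_s^*$ for the maximum, and $G_s=W_s^*-W_s$.

A maximizer of $W_{1/2}$ satisfies $\sum_{k\ge3}(e^{-1}-g(\ell_k))\le\beta/e$, by comparison with a vector that has $\ell_k=1$ for all $k\ge3$. Since $\lambda-(K-2)>4$, we can fix $\beta$ so small that every maximizer has $\ell_1+\ell_2>4$. Such a maximizer cannot have $\ell_1=\ell_2$, because $g$ is strictly convex on $(2,\infty)$.

On the set $\{\ell_1=\ell_2\}$, we have $W_s=W_{1/2}$. Also $W^*_s\ge W^*_{1/2}$, since $s\mapsto W^*_s$ is convex and symmetric about $1/2$. Finally, the only maximizer of $W_0$ is $(\lambda-K+1,1,\dots,1)$, and the case of $W_1$ is symmetric. By compactness, there is $c_1>0$ such that:

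- $G_s\ge c_1$ on $\{\ell_1=\ell_2\}$, for every $s$;
- $G_0\ge c_1$ on $\{\ell_1\le\ell_2\}$;
- $G_1\ge c_1$ on $\{\ell_1\ge\ell_2\}$.

Fix the algorithms and the slot $t$. The mean load $\bar\ell^s=\mathbb E_{\theta^s}\ell(t)$ is a polynomial in $s$. Either $\bar\ell^0_1\le\bar\ell^0_2$, or $\bar\ell^1_1\ge\bar\ell^1_2$, or the intermediate value theorem gives an $s$ with $\bar\ell^s_1=\bar\ell^s_2$. In every case, some $s$ satisfies $G_s(\bar\ell^s)\ge c_1$. Fix this $s$.

*The loads concentrate.* The vector $\ell(t)$ is a function of $N+t$ independent inputs. These are the players' private random seeds and, for each earlier slot, its active set together with its variables $X_k$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of such a function by half the sum, over the inputs, of the mean squared change when that input is resampled.

Resample one input, and call a player *affected* if her seed or her history differs between the two executions. Resampling a seed initially affects at most one player. Resampling a slot initially affects at most the players active in either version of it. The mean square of their number is at most $4(\lambda+\lambda^2)$.

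In a later slot, a new player can become affected only if she is active together with an affected player. Suppose that $I$ players are affected. One of them is active with probability at most $pI$. Independently, the number of active unaffected players has mean at most $\lambda$ and mean square at most $\lambda+\lambda^2$. The new count $I'$ therefore satisfies
$$\mathbb E[I'^2\mid\text{past}]\le I^2+2p\lambda I^2+pI(\lambda+\lambda^2)\le(1+Cp)I^2,\qquad C=3\lambda+\lambda^2 .$$
Each affected player changes $\ell_k(t)$ by at most $p$. Hence
$$\operatorname{Var}\ell_k(t)\le\tfrac12p^2\big(N+4t(\lambda+\lambda^2)\big)e^{Cpt}.$$
For $pt\le\ln(N)/(2C)$, this is $O(N^{-1/2}\ln N)$, uniformly over the algorithms and over $s$.

Since $|g'|\le1$, we obtain $\mathbb E\,W_s(\ell(t))\le W_s(\bar\ell^s)+o(1)\le W_s^*-c_1+o(1)$. By (1), the theorem holds with $c=\min\{c_1/2,\ 1/(2C)\}$. ∎

### A.4. Proof of Proposition 1

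Choose a nonconstant $\mu\in(0,e^{-\lambda'}]^K$, close enough to a constant vector that the coordinates in (4) are positive at both loads. Formula (4) then gives the unique maximizer of $Q_\mu$ at each load. After normalization, the two maximizers are
$$w+\frac{\mathbf 1-Kw}\lambda\qquad\text{and}\qquad w+\frac{\mathbf 1-Kw}{\lambda'} .$$
They differ because $w$ is not uniform.

For a distribution $\pi$ on the arms, let $G_\lambda(\pi)=W^*-W(\lambda\pi)$ in the instance $\theta_k=\mu_ke^{\lambda\pi_k}\le1$. Define $G_{\lambda'}$ in the same way. If $G_\lambda(\pi)=0$, then (2) and concavity show that $\lambda\pi$ maximizes $Q_\mu$. Thus the continuous functions $G_\lambda$ and $G_{\lambda'}$ have no common zero, and we may choose
$$0<\epsilon<\min_\pi\max\{G_\lambda(\pi),G_{\lambda'}(\pi)\}.$$

Given any rule, let $x$ be a stationary law of $\mathsf P_\mu$, and let $\pi$ be the law of $a(s)$ under $x$. At each of the two loads, $x$ is a fixed point of (10) in the instance just defined. At one of them, its gap exceeds $\epsilon$. By Lemma 4, the rule is not $\epsilon$-optimal at that load. ∎
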